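\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\D}{\nabla}
\newcommand{\dd}{\partial}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\Ex}{\mathbb E}
\newcommand{\E}{\mathcal E}
\newcommand{\G}{\mathcal G}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\Dir}{\mathcal D}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Exc}{Exc}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}

\title{The five-phase threshold for junctions in a multiphase optimal design problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
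\maketitle

\begin{abstract}
\noindent
We ask how many materials can meet at a Plateau junction of an optimal design before a weak field disturbs the junction. The energy is the perimeter of a partition plus a Dirichlet integral whose coefficient is constant in each chamber. The answer is five. Near a simplex junction of at most five chambers, in every dimension and for all conductivities, the Dirichlet energy decays faster than the perimeter, and we find the sharp exponent. There the partition is almost minimal and each chamber has Ahlfors-regular boundary. At a junction of six chambers, for an open set of conductivities, arbitrarily weak fields concentrate. In dimension $n\geq6$ this gives minimizers whose partition is not almost minimal and whose potential is not H\"older continuous with any exponent above $1/2$. The phenomenon is stable under perturbations.
\end{abstract}

\section{Introduction}

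A partition of $\R^3$ with least interface area obeys Plateau's laws: three chambers meet along a curve and four at a point, as proved by J.~E.~Taylor \cite{JT}. These two junctions belong to a sequence. For every $q\leq n+1$, the cones over the facets of a regular simplex divide $\R^n$ into $q$ congruent chambers, and this partition minimizes the perimeter (Lawlor and Morgan \cite{LM}). Regularity near it, in any dimension, was established by Simon \cite{Si} for $q=3$ and by Colombo, Edelen and Spolaor \cite{CES} for $q=4$; see also the announcement \cite{Wh}.

In optimal design each chamber is filled with a conducting material, and the energy of a potential $u$ is added to the perimeter. The two-phase problem goes back to Ambrosio and Buttazzo \cite{ABu} and to Lin \cite{Lin}. The two energies scale alike when $u$ is homogeneous of degree $1/2$, as in G.~I.~Taylor's electrified cones \cite{GT}. The partial regularity theory \cite{Lin,DF,FJ} rests on the fact that near a flat interface the bulk energy is of lower order, whatever the conductivities are.

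The problem with $N$ phases was taken up by Esposito, Lamberti and Pisante \cite{ELP}. They proved that the energy in a ball of radius $r$ is at most $Cr^{n-1}$, so that $u\in C^{0,1/2}$, and that the union of the interfaces is Ahlfors-regular. They observed that the regularity of a single chamber calls for an infiltration lemma, and that what is missing is a better decay estimate for the Dirichlet energy.

Their setting raises a question which has no two-phase counterpart. \emph{Is the bulk energy of lower order near a Plateau junction, as it is near a flat interface?} Junctions do make the field singular; for fixed planar geometries see \cite{Ke,Pe}. We show that the answer is yes for all conductivities exactly when at most five chambers meet. With six, one chamber is narrow enough to act as a lightning rod.

We now fix the notation. Let $n,N\geq2$ and $\alpha\in(0,\infty)^N$. A partition $\E=\{\E(i)\}_{i=1}^N$ of an open set $\Omega\subset\R^n$ consists of sets of locally finite perimeter, which may be empty. We set
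\[
\sigma_\E=\sum_i\alpha_i\one_{\E(i)},\qquad P(\E;A)=\frac12\sum_iP(\E(i);A),\qquad
\F(\E,u;A)=\int_A\sigma_\E|\D u|^2\,dx+P(\E;A),
\]
and $\dd\E(i)$ is the closure of $\dd^*\E(i)$. As in \cite{ELP}, $(\E,u)$ is a \emph{$\Lambda$-minimizer} in $\Omega$ if
\[
\F(\E,u;B)\leq\F(\G,v;B)+\Lambda\sum_i|\E(i)\Delta\G(i)|
\]
whenever $B\Subset\Omega$ is a ball, $\E(i)\Delta\G(i)\Subset B$ for all $i$, and $v-u\in H^1_0(B)$. Volume-constrained minimizers belong to this class \cite[Theorem 2.1]{ELP}. We call $\E$ \emph{almost minimal} if there is a function $\omega$, with $\omega(r)\to0$ as $r\to0$, such that
\[
P(\E;B_r(x))\leq P(\G;B_r(x))+\omega(r)r^{n-1}
\]
for all such balls and competitors. If $\omega=0$, we call $\E$ a \emph{perimeter minimizer}. We write
\[
\Dir(x,r)=r^{1-n}\int_{B_r(x)}|\D u|^2,\qquad\norm u=\norm{\D u}_{L^2(B_1)},\qquad
d(\E,\G)=\sum_i|(\E(i)\Delta\G(i))\cap B_1|.
\]

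Let $J\subset\{1,\dots,N\}$ have $q\geq1$ elements, and let $p_i\in\R^n$, $i\in J$, be points at mutual distance $1$ with sum zero. The \emph{simplex cone of order $q$} is the partition
\[
\C(i)=\{x:\ p_i\cdot x\geq p_j\cdot x\ \ \forall j\in J\}\quad(i\in J),\qquad\C(i)=\emptyset\quad(i\notin J).
\]
Its spine is $V=\{p_i:i\in J\}^\perp$, of dimension $n-q+1$. For $q\geq2$, let $\gamma_q^*>0$ be the degree of the positive homogeneous harmonic function in the complement of one chamber which vanishes on the boundary. It does not depend on $n$. We put $\gamma^*_1=1$.

Thus $\gamma_2^*=1$ and $\gamma_3^*=3/4$. In probability, $t^{-\gamma_q^*/2}$ is the order of the chance that the last of $q$ Brownian particles does not take the lead before time $t$ \cite{bA}. The simulations in \cite{BK} give $\gamma_4^*\approx0.61$, $\gamma_5^*\approx0.53$ and $\gamma_6^*\approx0.47$. We shall prove that $\gamma_5^*>1/2>\gamma_6^*$.

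\begin{Thm}[At most five phases]\label{Reg}
Let $\C$ be a simplex cone of order $q\leq5$, let $\alpha$ be arbitrary and let $\frac12<\beta<\gamma_q^*$. There exist $\bar\e,C>0$, depending on $n,N,\alpha,\beta$, such that every $\Lambda$-minimizer in $B_1$ with
\begin{equation}\label{small}
d(\E,\C)+\norm u+\Lambda\leq\bar\e
\end{equation}
satisfies
\begin{equation}\label{decay}
\Dir(x,r)\leq Cr^{2\beta-1}\norm u^2\qquad\text{for }|x|\leq\tfrac12,\ r\leq\tfrac12.
\end{equation}
Moreover, $u\in C^{0,\beta}(B_{1/2})$ and $\E$ is almost minimal in $B_{1/2}$ with $\omega(r)=Cr^{2\beta-1}$. For every $i$ and every $B_r(x)\subset B_{1/2}$,
\begin{align}
|\E(i)\cap B_r(x)|\leq C^{-1}r^n\quad&\Longrightarrow\quad|\E(i)\cap B_{r/2}(x)|=0,\label{infil}\\
x\in\dd\E(i)\quad&\Longrightarrow\quad C^{-1}r^{n-1}\leq P(\E(i);B_r(x))\leq Cr^{n-1}.\label{ahl}
\end{align}
\end{Thm}

The exponent $\gamma_q^*$ cannot be increased (Proposition \ref{Sharp}). In the physical dimensions no assumption on the partition is needed.

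\begin{Cor}\label{Low}
Let $n\leq3$, let $N$ and $\alpha$ be arbitrary, and let $\frac12<\beta<\gamma^*_{n+1}$. The conclusions of Theorem \ref{Reg} hold for every $\Lambda$-minimizer in $B_1$ with $\norm u+\Lambda$ small enough.
\end{Cor}

\begin{Thm}[Six or more phases]\label{Conc}
Let $\C$ be a simplex cone of order $q\geq6$. For every $\alpha$ in a nonempty open subset of $(0,\infty)^N$ there exist $w\in H^1(B_1)$ and $\bar\e,a>0$ with the following property. Let $(\E,u)$ be a $\Lambda$-minimizer in $B_1$ such that, for some $\lambda>0$,
\begin{equation}\label{near}
d(\E,\C)+\lambda+\norm{\lambda^{-1}u-w}+\Lambda\leq\bar\e.
\end{equation}
\begin{itemize}
\item[\emph{(i)}] If $n=q-1$, then $\Dir(x,r)\geq a$ for some ball $B_r(x)\subset B_{3/4}$.
\item[\emph{(ii)}] If $n\geq q$, then
\begin{equation}\label{allscales}
\liminf_{r\to0}\ \sup_{x\in B_{3/4}}\Dir(x,r)\geq a.
\end{equation}
Moreover, $u\notin C^{0,\beta}_{loc}(B_1)$ for every $\beta>\frac12$, and $\E$ is not almost minimal in $B_{3/4}$.
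\end{itemize}
There exist $0$-minimizers for which the left-hand side of \eqref{near} is arbitrarily small.
\end{Thm}

The constant $a$ does not depend on the strength $\lambda$ of the field. So for $n,N\geq6$ the bound $Cr^{n-1}$ of \cite{ELP} is optimal for the Dirichlet energy alone, even for weak fields, and small perturbations of the data do not improve it.

The proofs are organized as follows. In Section \ref{S2} we show that the most singular field on a simplex cone occurs when one chamber is a perfect conductor, and we locate the threshold. Section \ref{S3} contains an excess decay estimate for perimeter minimizers near simplex cones. It is only a tool here, but we know of no published proof for $q\geq5$. In Section \ref{S4} we deduce that the junction persists as long as the field is small, and we prove Theorem \ref{Reg}. In Section \ref{S5} we prove Theorem \ref{Conc} by following a change of sign of the singular part of $u$ along the junction.

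\section{From arbitrary conductivities to a perfect conductor}\label{S2}

We call $v$ \emph{$\C$-harmonic} if $\dv(\sigma_\C\D v)=0$. Let $0<\gamma_1(\alpha)\leq\gamma_2(\alpha)\leq\dots$ be the degrees of the nonconstant homogeneous $\C$-harmonic functions, with multiplicity. The numbers $\gamma_k(\gamma_k+n-2)$ are the nonzero eigenvalues of the quotient $\int\sigma_\C|\D\phi|^2/\int\sigma_\C\phi^2$ on the unit sphere, so they are continuous in $\alpha$.

A derivative along $V$ of a $\C$-harmonic function is $\C$-harmonic, hence locally bounded. Therefore the homogeneous solutions of degree less than $1$ are invariant under translations along $V$. In particular $\gamma_1=1$ if $q\leq2$.

We shall use the Gaussian Poincar\'e inequality in the form of \cite[Theorem 1.7]{BJ}. If $A$ is an open convex set and $\int_Afe^{-|x|^2/2}=0$, then
\begin{equation}\label{poinc}
\int_Af^2e^{-|x|^2/2}\leq\int_A|\D f|^2e^{-|x|^2/2},
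\end{equation}
and the best constant is less than $1$ if $A$ contains no line.

\begin{Thm}\label{Lin}
Let $q\geq3$ and $J=\{1,\dots,q\}$.
\begin{itemize}
\item[\emph{(i)}] $\gamma_1(\alpha)\geq\gamma_q^*$ for every $\alpha$.
\item[\emph{(ii)}] If $\alpha=(K,1,\dots,1)$ with $K\geq1$, then $\gamma_2(\alpha)\geq1$, and $\gamma_1(\alpha)\to\gamma_q^*$ as $K\to\infty$.
\item[\emph{(iii)}] $\gamma_q^*$ is nonincreasing in $q$, and $\gamma_5^*>\frac12>\gamma_6^*$.
\end{itemize}
\end{Thm}

\begin{proof}
Only degrees below $1$ matter, so we may work in $\R^m$ with $m=q-1$. Let $\Sp$ be the unit sphere and $S_i=\C(i)\cap\Sp$. The permutations of $J$ act by isometries, and the transposition $\tau_{ij}$ is the reflection which fixes $S_i\cap S_j$.

Let $\mu=\gamma_q^*(\gamma_q^*+m-2)$ be the first Dirichlet eigenvalue of $\Sp\setminus S_j$. Let $\omega_j$ be the positive normalized eigenfunction, extended by zero. It is invariant under the permutations fixing $j$. Since $\Sp\setminus S_j$ strictly contains a hemisphere, $\mu<m-1$.

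The homogeneous harmonic extension of a nonconstant Neumann eigenfunction of $S_i$ has Gaussian Rayleigh quotient equal to its degree. By \eqref{poinc}, the nonzero Neumann eigenvalues of $S_i$ are therefore at least $m-1$. Hence the form
\[
Q_i(f,g)=\int_{S_i}\big(\D f\cdot\D g-\mu fg\big)
\]
is positive definite on functions with mean zero, and has index one.

\textbf{Step 1.} \emph{A reciprocity relation.} Let $i\neq j$. We claim that $Q_i(\omega_j,f)=0$ if $f\in H^1(S_i)$ vanishes on $S_i\cap S_j$. Averaging $f$ over the permutations which fix $i$ and $j$ does not change $Q_i(\omega_j,f)$. The averaged function extends to an element of $H^1_0(\Sp\setminus S_j)$ invariant under the permutations fixing $j$. Testing the equation of $\omega_j$ with it gives $mQ_i(\omega_j,f)=0$.

Given $\phi\in H^1(\Sp)$, we apply the claim to $f=\phi-\phi\circ\tau_{ij}$ and obtain
\[
s_{ij}:=Q_i(\omega_j,\phi)=Q_j(\omega_i,\phi)=s_{ji}.
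\]
The claim also gives $Q_i(\omega_j,\omega_j)=0$. For distinct $i,j,k$, the number $b=-Q_i(\omega_j,\omega_k)$ does not depend on the indices. It is positive, because $\omega_j-\omega_k$ is a nonzero function with mean zero on $S_i$ and $Q_i(\omega_j-\omega_k,\omega_j-\omega_k)=2b$.

\textbf{Step 2.} \emph{Proof of (i).} Let $U$ be the $m\times m$ matrix with all entries $1$. The matrix of $Q_i$ on the functions $\omega_j$, $j\neq i$, is $b(I-U)$. It has a negative eigenvalue, and its inverse is $b^{-1}(I-\frac1{m-1}U)$. As $Q_i$ has index one, it is nonnegative on the $Q_i$-orthogonal complement of these functions. Setting $x_i=\frac1{m-1}\sum_{j\neq i}s_{ij}$, we get
\[
b\,Q_i(\phi,\phi)\geq\sum_{j\neq i}s_{ij}^2-\frac1{m-1}\Big(\sum_{j\neq i}s_{ij}\Big)^2=\sum_{j\neq i}(s_{ij}-x_i)^2-x_i^2.
\]
Let $|\alpha|=\sum_{i\in J}\alpha_i$. Then
\[
\alpha_i(s_{ij}-x_i)^2+\alpha_j(s_{ij}-x_j)^2\geq\frac{\alpha_i\alpha_j}{\alpha_i+\alpha_j}(x_i-x_j)^2\geq\frac{\alpha_i\alpha_j}{|\alpha|}(x_i-x_j)^2,
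\]
and therefore
\[
b\sum_i\alpha_iQ_i(\phi,\phi)\geq\sum_{i<j}\frac{\alpha_i\alpha_j}{|\alpha|}(x_i-x_j)^2-\sum_i\alpha_ix_i^2=-\frac1{|\alpha|}\Big(\sum_i\alpha_ix_i\Big)^2.
\]
Thus $\int\sigma_\C|\D\phi|^2\geq\mu\int\sigma_\C\phi^2$ on a subspace of codimension one. The min-max principle gives (i).

\textbf{Step 3.} \emph{Proof of (ii).} Here $\sigma_\C=1+(K-1)\one_{S_1}$. If $\phi$ has mean zero on both $\Sp$ and $S_1$, the Poincar\'e inequalities on these two sets give $\int\sigma_\C|\D\phi|^2\geq(m-1)\int\sigma_\C\phi^2$. Hence $\gamma_2\geq1$. The function $\omega_1$ has weighted energy $\mu$, and $\min_c\int\sigma_\C(\omega_1-c)^2\to1$ as $K\to\infty$. Together with (i), this shows that $\gamma_1\to\gamma_q^*$.

\textbf{Step 4.} \emph{Monotonicity and the case $q=5$.} The cones $\{y\in\R^k:y_1<\max_{j\leq q}y_j\}$, $q\leq k$, increase with $q$, so $\gamma_q^*$ does not increase. For $q=5$ we use the Faber--Krahn inequality, as in \cite{BK}. In $\Sp^3$, the cap of radius $2\pi/3$ has first eigenfunction $\sin(3\vartheta/2)/\sin\vartheta$, which corresponds to the degree $1/2$. This cap fills the fraction $\frac23+\frac{\sqrt3}{4\pi}>\frac45$ of the sphere. Hence $\gamma_5^*>\frac12$.

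\textbf{Step 5.} \emph{The case $q=6$.} We must show that $\mu<7/4$. Take $\Sp=\{y\in\R^6:\sum y_j=0,\ |y|=1\}$. Let $t=\max_jy_j$, let $g$ be the difference between the two largest coordinates, and let $z_j=t-y_j$. Then $S_j=\{z_j=0\}$. The function
\[
v_j=\Big(1-\frac t2\Big)z_j-\frac g{10}\quad\text{on }\Sp\setminus S_j,\qquad v_j=0\quad\text{on }S_j,
\]
is Lipschitz, since $z_j=g=0$ on $\dd S_j$. On $\Sp$ we have $\sum z_j=6t$ and $\sum z_j^2=6t^2+1$. For the five indices with $z_j\neq0$, the gradients in the hyperplane $\{\sum y_j=0\}$ satisfy
\[
|\D z_j|^2=|\D g|^2=2,\quad|\D t|^2=\tfrac56,\quad\D z_j\cdot\D t=\D g\cdot\D t=1,\quad\textstyle\sum\D z_j=6\D t,
\]
and the radial derivative of $v_j$ is $(1-t)z_j-g/10$. It follows that
\begin{equation}\label{poly}
\begin{split}
\sum_j\Big(|\D_{\Sp}v_j|^2-\frac74v_j^2\Big)={}&\frac{763}{120}-\frac{221}{20}t-\frac{179}{16}t^2+\frac{45}2t^3-\frac{69}8t^4\\
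&+\frac{33}{10}tg-\frac94t^2g-\frac{11}{80}g^2.
\end{split}
\end{equation}

To average this over $\Sp$, let $X>Y$ be the two largest of six independent standard normal variables. Their joint density is $30\varphi(x)\varphi(y)\Phi(y)^4$, where $\varphi=\Phi'$ is the normal density. The tables \cite{Te} give, to six decimals,
\[
\Ex X=1.267206,\quad\Ex Y=0.641755,\quad\Ex X^2=2.021739,\quad\Ex Y^2=0.691427.
\]
Integration by parts gives
\begin{gather*}
\Ex[X(X-Y)]=1,\qquad\Ex[X^2(X-Y)]=2\Ex X-\Ex Y,\qquad\Ex(X-Y)^2=2-\Ex X^2+\Ex Y^2,\\
\Ex X^3=\tfrac52\Ex X+60\!\int\!\varphi^4\Phi^2,\qquad\Ex X^4=\tfrac{13}3\Ex X^2-\tfrac43+30\!\int\!\varphi^5\Phi.
\end{gather*}
Here $\int\varphi^4\Phi^2=\frac12(2\pi)^{-3/2}\big(\frac14+\frac1{2\pi}\arcsin\frac15\big)$ and $\int\varphi^5\Phi=\frac1{2\sqrt5}(2\pi)^{-2}$. Thus $\Ex X^3=3.70526$ and $\Ex X^4=7.59746$, to five decimals.

Now $X=\varrho t+Z$ and $X-Y=\varrho g$, where the point of $\Sp$, the radius $\varrho$ and the sample mean $Z$ are independent. The variable $Z$ is centered normal with variance $1/6$, and the first four moments of $\varrho$ are $\frac83\sqrt{2/\pi}$, $5$, $16\sqrt{2/\pi}$, $35$. We obtain the following averages over $\Sp$, with errors below $10^{-4}$:
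\[
\begin{array}{ccccccc}
t&t^2&t^3&t^4&tg&t^2g&g^2\\ \hline
0.59558&0.37101&0.24061&0.16169&0.2&0.14009&0.13394
\end{array}
\]
So the average of \eqref{poly} is $-0.028$, with an error below $0.007$. Hence some $v_j$ has Rayleigh quotient less than $7/4$.
\end{proof}

For a similarity $T(x)=z+rRx$, with $R\in SO(n)$, we write $\E_T=T^{-1}\E$ and $u_T=r^{-1/2}u\circ T$. This takes $\Lambda$-minimizers to $\Lambda r$-minimizers, and $\norm{u_T}^2=\Dir(z,r)$. We also write $v_{y,\theta}(x)=\theta^{-1/2}v(y+\theta x)$.

Let $v$ be $\C$-harmonic in $B_{3/4}$ and $y\in V\cap\overline B_{1/2}$. In $B_{1/4}$, the function $v(y+\cdot)$ is a sum of homogeneous solutions, which are orthogonal for the weighted energy in every ball centered at $0$. Hence, for $\theta\leq1/4$,
\begin{equation}\label{lindecay}
\norm{v_{y,\theta}}\leq C_0\theta^{\gamma_1-1/2}\norm{\D v}_{L^2(B_{3/4})},\qquad C_0=C_0(n,\alpha).
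\end{equation}

\section{Excess decay for the perimeter}\label{S3}

In this section constants depend only on $n$ and $N$. We use the following standard facts, the first three of which concern perimeter minimizers; see \cite[Chapters 21, 26, 29, 30]{Ma}.
\begin{itemize}
\item[(P1)] The interface is stationary, and $P(\E;B_r(x))\leq Cr^{n-1}$.
\item[(P2)] There is $c_0\in(0,|B_1|)$ such that $|\E(i)\cap B_r(x)|\leq c_0r^n$ implies $|\E(i)\cap B_{r/2}(x)|=0$.
\item[(P3)] If $\E$ is $L^1$-close in a ball to a pair of half-spaces, then in a smaller ball it consists of two chambers separated by a smooth minimal graph with small gradient. This follows from (P2) and De Giorgi's theorem.
\item[(P4)] If $\E_k$ minimizes the perimeter in $B_1$ up to an additive error which tends to zero, then a subsequence converges in $L^1(B_1)$ to a perimeter minimizer, and the perimeter measures of the chambers converge.
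\end{itemize}

Fix a simplex cone $\C$. Put $\ell_i(x)=\max_{j\in J}(p_j-p_i)\cdot x$ for $i\in J$, and $\ell_i=1$ for $i\notin J$. We define
\[
H_\E=\sum_i\ell_i\one_{\E(i)},\qquad\Exc(\E)=\int_{B_1}H_\E\,dx.
\]
The excess is continuous in $L^1$, and $\Exc(\E_k)\to0$ if and only if $d(\E_k,\C)\to0$.

Let $\pi$ be the orthogonal projection onto $V^\perp$ and $F_{ij}$ the relative interior of $\C(i)\cap\C(j)$. Let $Z_s$ be the set where $\ell_i\leq s$ for at least three indices $i\in J$. For $s\leq1$, the set $Z_s\cap B_1$ is covered by $Cs^{2-n}$ balls of radius $s$.

For $x\notin V$, let $J'=\{i\in J:\ell_i(x)=0\}$ and $\rho=\frac1{100}\min_{J\setminus J'}\ell_i(x)$. We call $B_\rho(x)$ a \emph{model ball}. In it, $\C$ coincides with $x+\C'$, where $\C'$ is a simplex cone of lower order with labels $J'$, and $\ell_i\geq\rho$ for $i\in J\setminus J'$. The cone is invariant under dilations and under translations along $V$. So, by compactness, there is a family of model balls with bounded overlap and $c|\pi x|\leq\rho\leq|\pi x|/100$ whose halves $B_{\rho/2}(x)$ cover $\R^n\setminus V$.

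Where only chambers with labels in $J$ occur, let $\Sigma$ be the union of the interfaces. On the interface between $\E(i)$ and $\E(j)$, $i<j$, let $\nu$ be the unit normal pointing into $\E(i)$, and set
\[
p=p_i-p_j,\qquad e=\nu-p,\qquad h=p\cdot x.
\]
The function $\chi=\sum p_i\one_{\E(i)}$ has derivative $p\otimes\nu\,\mathcal H^{n-1}|_\Sigma$. The quantity $\frac12|e|^2=1-p\cdot\nu$ is the defect in the calibration of \cite{LM}; its use as an excess is familiar from \cite{FHLS}.

For $X\in C_c^\infty$, two integrations by parts on $\chi$ give $\int_\Sigma\big((p\cdot\nu)\dv X-\nu\cdot DX\,p\big)=0$. Subtracting this from the first variation, we find for a perimeter minimizer
\begin{equation}\label{stat}
\int_\Sigma\Big(\frac12|e|^2\dv X-\nu\cdot DX\,e\Big)=0.
\end{equation}

\begin{Lem}\label{Cacc}
There exist $\e_0,C>0$ with the following property. If $\E$ is a perimeter minimizer in $B_1$ with $\Exc(\E)\leq\e_0$, then only labels in $J$ occur in $B_{7/8}$, and
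\begin{align}
\int_{\Sigma\cap B_{1/2}}\big(h^2+|e|^2\big)&\leq C\Exc(\E),\label{cacc}\\
\int_{Z_s\cap B_{1/4}}H_\E&\leq Cs\Exc(\E)\qquad\text{for every }s>0.\label{noconc}
\end{align}
\end{Lem}

\begin{proof}
The first assertion follows from (P2).

\textbf{Step 1.} \emph{The height.} Let $x\in\dd^*\E(i)\cap B_{3/4}$ with $r=\ell_i(x)/100>0$. Since $\ell_i$ is $1$-Lipschitz, (P1) and (P2) give
\[
\int_{\dd^*\E(i)\cap B_{5r}(x)}\ell_i^2\leq Cr^{n+1}\leq C\int_{\E(i)\cap B_r(x)}\ell_i.
\]
Between $\E(i)$ and $\E(j)$ we have $h=\ell_j-\ell_i$. Vitali's covering lemma now yields $\int_{\Sigma\cap B_{3/4}}h^2\leq C\Exc(\E)$.

\textbf{Step 2.} \emph{The tilt.} We prove \eqref{cacc} by induction on $q$. For $q=1$ there is no interface. For $q=2$ it follows from (P3) and the Caccioppoli inequality for the minimal surface equation.

Let $q\geq3$. Following Simon \cite{Si}, we take $X=\zeta^2\pi x$ in \eqref{stat}, where $\zeta$ is a cutoff between $B_{1/2}$ and $B_{3/4}$. This gives
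\[
\int_\Sigma\zeta^2\Big(\frac{q-1}2|e|^2-\nu\cdot\pi e\Big)=\int_\Sigma\Big((\nu\cdot\pi x)(e\cdot\D\zeta^2)-\frac12|e|^2\,\pi x\cdot\D\zeta^2\Big).
\]
We have $\nu\cdot\pi e=|\pi\nu|^2-\nu\cdot p\leq\frac12|e|^2$ and $\nu\cdot\pi x=h+e\cdot\pi x$. By Young's inequality,
\[
\int_{\Sigma\cap B_{1/2}}|e|^2\leq C\int_{\Sigma\cap B_{3/4}}\big(h^2+|\pi x|^2|e|^2\big).
\]
In a model ball $B_\rho(x)\subset B_{7/8}$, the rescaled excess with respect to $\C'$ is at most $\rho^{-n-1}\int_{B_\rho(x)}H_\E$. Using the induction hypothesis if this number is small, and (P1) otherwise, we get
\[
\rho^2\int_{\Sigma\cap B_{\rho/2}(x)}|e|^2\leq C\int_{B_\rho(x)}H_\E.
\]
Summing over the covering family bounds $\int_{\Sigma\cap B_{3/4}}|\pi x|^2|e|^2$ by $C\Exc(\E)$. This proves \eqref{cacc}.

\textbf{Step 3.} \emph{Nonconcentration.} We may assume $q\geq3$. Fix $i\neq j$ in $J$ and set
\[
\Theta=\one_{\E(i)}\big((p_j-p_i)\cdot x\big)^+\leq H_\E,\qquad\bar p=p_i+p_j.
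\]
Then $\bar p\cdot(p_i-p_j)=0$, while $\bar p\cdot(p_i-p_l)=\bar p\cdot(p_j-p_l)=\frac12$ for $l\neq i,j$. So the product of $\bar p$ with the inner normal of $\E(i)$ is at least $-|e|$ on the interface with $\E(j)$. On the other interfaces it is at least $\frac12-|e|\geq-|e|^2$. Hence, as measures in $B_{1/2}$,
\begin{equation}\label{mono}
\dd_{\bar p}\Theta\geq-C\big(|h||e|+|e|^2\big)\mathcal H^{n-1}|_\Sigma.
\end{equation}
On almost every line parallel to $\bar p$, the supremum of $\Theta$ in $B_{1/4}$ is bounded by a constant times the sum of its integral and its negative variation in $B_{1/2}$.

At a point of $\E(i)\cap\C(j)\cap Z_s$ we have $H_\E=\Theta$, and $0\leq(p_j-p_l)\cdot x\leq s$ for some $l\neq i,j$. Each of our lines meets this set in length at most $Cs$. Integrating over the lines, using \eqref{mono} and \eqref{cacc}, and summing over $i,j$, we obtain \eqref{noconc}.
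\end{proof}

We turn to the linearized problem, for $q\geq2$. A family $f=(f_{ij})$ of $H^1$ functions on the faces $F_{ij}$, with $f_{ji}=-f_{ij}$, is \emph{admissible} if $f_{ij}+f_{jl}+f_{li}=0$ on every edge $\C(i)\cap\C(j)\cap\C(l)$. We write $\int_F$ for $\sum_{i<j}\int_{F_{ij}}$. An admissible $f$ is a \emph{Jacobi field} if $\int_F\D f\cdot\D g=0$ for all admissible $g$ with compact support. Examples are the \emph{rigid} fields
\[
f_{ij}=(b+Ax)\cdot(p_i-p_j),\qquad b\in\R^n,\quad A^T=-A,
\]
whose three conormal derivatives agree on each edge. The next lemma is an infinitesimal relative of the Gaussian multi-bubble theorem of Milman and Neeman \cite{MN}.

\begin{Lem}\label{Jac}
There is $d_*>1$ such that for every Jacobi field $f$ in $B_1$ there is a rigid field $f^0$ with
\[
\int_{F\cap B_\theta}(f-f^0)^2\leq\theta^{n-1+2d_*}\int_{F\cap B_1}f^2\qquad\text{for all }\theta\leq1.
\]
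\end{Lem}

\begin{proof}
If $n=2$, then $f$ is affine on each face, with equal conormal derivatives at a triple point, so it is rigid. Let $n\geq3$. The Dirichlet form on admissible families on the unit sphere has discrete spectrum. Separating variables, we write $f$ as an orthogonal sum of homogeneous Jacobi fields with degrees in a discrete subset of $[0,\infty)$. It suffices to show that the span $L$ of those with degree at most $1$ consists of rigid fields.

If $f$ has degree $d$, testing with $ge^{-|x|^2/2}$ gives $\int_F\D f\cdot\D g\,e^{-|x|^2/2}=d\int_Ffg\,e^{-|x|^2/2}$. Consequently
\begin{equation}\label{rev}
\int_F|\D g|^2e^{-|x|^2/2}\leq\int_Fg^2e^{-|x|^2/2}\qquad\text{for all }g\in L.
\end{equation}

By symmetry, the Gaussian barycenter of $F_{ij}$ is $c(p_i+p_j)$ for some $c>0$. The Gaussian mean of a rigid field on $F_{ij}$ is thus $b\cdot(p_i-p_j)+2c\,p_i\cdot Ap_j$. Restrict to $b\in V^\perp$ and $A=\pi A\pi$. If all the means vanish, summing over $j$ gives $b=0$, and then $A=0$. These pairs $(b,A)$ form a space of dimension $\binom q2$, which is the number of faces. Hence the means of a rigid field can be prescribed at will.

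Given $f\in L$, subtract a rigid field to obtain $g\in L$ with mean zero on every face. By \eqref{rev}, equality holds in \eqref{poinc} on every face. Each face is the product of $V$ and a convex cone containing no line, so $g_{ij}=b_{ij}\cdot x$ with $b_{ij}\in V$. Admissibility gives $b_{ij}+b_{jl}+b_{li}=0$. Therefore $b_{ij}=M(p_i-p_j)$ for a linear map $M=M\pi$ with values in $V$. So $g$ is rigid, with $A=M^T-M$.
\end{proof}

\begin{Prop}\label{Per}
There is $\theta_0\in(0,\frac1{16})$ such that for all $\theta\leq\theta_0$ and $\delta\in(0,\frac1{16})$ there is $\e_1>0$ with the following property. If $\E$ is a perimeter minimizer in $B_1$ with $\Exc(\E)\leq\e_1$, and $y\in V\cap\overline B_{1/2}$, then there is a similarity
\begin{equation}\label{T}
T(x)=z+\theta Rx,\qquad|z-y|+|R-I|\leq\delta,
\end{equation}
such that $\Exc(\E_T)\leq\frac12\Exc(\E)$.
\end{Prop}

\begin{proof}
For $q=1$ this follows from (P2). Let $q\geq2$, and suppose that the statement fails for $\E_k$ and $y_k$, with $0<\Exc(\E_k)=\e_k^2\to0$. Translating by $y_k$, we get minimizers in $B_{1/2}$ with $\int_{B_{1/2}}H_{\E_k}\leq\e_k^2$.

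By (P2) and (P3), outside each $Z_s$ the interfaces are eventually minimal graphs $\{x+\e_kf^k_{ij}(x)(p_i-p_j)\}$ over the faces. By \eqref{cacc} and interior estimates, a subsequence of $f^k$ converges smoothly on compact subsets of the faces to a harmonic family $f$. Its $H^1$ norm in $B_{1/4}$ is at most $C$. On these compact sets $e_k/\e_k\to-\D f$.

\textbf{Step 1.} \emph{The edges carry no mass in the limit.} By (P1), $\Sigma_k\cap Z_s\cap B_{1/4}$ has area at most $Cs$. Hence \eqref{cacc} gives
\begin{equation}\label{nc1}
\int_{\Sigma_k\cap Z_s\cap B_{1/4}}|e_k|\leq C\e_k\sqrt s.
\end{equation}
Let $\chi_0$ be the function $\chi$ of the cone. A point where $0<H_{\E_k}\leq\tau$ lies within distance $\tau$ of one of the hyperplanes $(p_i-p_j)^\perp$. Such points fill a volume at most $Cs\tau$ in $Z_s\cap B_{1/4}$. The set $\{H_{\E_k}>\tau\}$ has volume at most $\e_k^2/\tau$. Choosing $\tau=\e_k/\sqrt s$, we get
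\begin{equation}\label{nc2}
\int_{Z_s\cap B_{1/4}}|\chi_k-\chi_0|\leq C\e_k\sqrt s.
\end{equation}

\textbf{Step 2.} \emph{$f$ is a Jacobi field.} For $\zeta\in C_c^\infty(B_{1/4})$ we have
\[
\int(\chi_k-\chi_0)\wedge\D\zeta=-\int_{\Sigma_k}\zeta\,p\wedge e_k.
\]
Dividing by $\e_k$ and using \eqref{nc1} and \eqref{nc2}, we obtain $\int_Fp\wedge\D(\zeta f)=0$. Along an edge, let $\eta_{ij}$ be the outer conormal of $F_{ij}$. The bivector $(p_i-p_j)\wedge\eta_{ij}$ is nonzero and unchanged by cyclic permutations of $i,j,l$. The divergence theorem now shows that $f$ is admissible.

In the same way \eqref{stat} gives $\int_F\D f\cdot\D(X\cdot p)=0$. Along an edge, this says that the cyclic sum of $(p_i-p_j)\dd_{\eta_{ij}}f_{ij}$ vanishes. So the three conormal derivatives agree as distributions. Thus $\int_F\D f\cdot\D g=0$ for all compactly supported admissible $g$ vanishing near the set $W$ where four chambers meet.

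The set $W$ has codimension two in each face. Multiplying by logarithmic cutoffs of $\dist(\cdot,W)$ preserves admissibility, and the products converge in $H^1$ by the logarithmic Hardy inequality. So the restriction on $g$ can be removed.

\textbf{Step 3.} \emph{Reaching a contradiction.} Apply Lemma \ref{Jac} in $B_{1/4}$, and let $(b,A)$ be the data of $f^0$. Set $M_k(x)=\e_kb+e^{\e_kA}x$ and $\E_k'=M_k^{-1}\E_k$.

We have $\ell_i\circ M_k^{-1}\leq\ell_i+C\e_k$ in $B_1$. Outside a $C\e_k$-neighborhood of the hyperplanes $(p_i-p_j)^\perp$ we also have $\ell_i\circ M_k^{-1}\leq2\ell_i$. Hence $\int_{B_{1/4}}H_{\E_k'}\leq C\e_k^2$, and \eqref{noconc} gives $\int_{Z_s\cap B_{1/16}}H_{\E'_k}\leq Cs\e_k^2$. Outside $Z_s$, the interfaces of $\E_k'$ are the graphs of $\e_k(f-f^0)+o(\e_k)$.

Let $T_k(x)=M_k(\theta x)$. Letting $k\to\infty$ and then $s\to0$, we find
\[
\limsup_k\ \e_k^{-2}\Exc\big((\E_k)_{T_k}\big)\leq\frac{\theta^{-n-1}}2\int_{F\cap B_\theta}(f-f^0)^2\leq C\theta^{2d_*-2}.
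\]
This is less than $\frac12$ if $\theta_0$ is small, a contradiction.
\end{proof}

\section{Decay of the Dirichlet energy}\label{S4}

Let $(\E,u)$ be a $\Lambda$-minimizer. Then $\dv(\sigma_\E\D u)=0$, and comparison with $(\G,u)$ gives
\begin{equation}\label{almost}
P(\E;B_r(x))\leq P(\G;B_r(x))+C\big(\Dir(x,r)+\Lambda r\big)r^{n-1}.
\end{equation}
So (P4) applies to sequences with $\norm{u_k}+\Lambda_k\to0$.

We also recall a compactness property of the equation. If $\E_k\to\E$ in $L^1$ and $\norm{u_k}$ is bounded, then a subsequence of $u_k$ converges in $H^1_{loc}(B_1)$, up to additive constants, to a solution $v$ of $\dv(\sigma_\E\D v)=0$. The strong convergence follows by testing with $\zeta^2(u_k-v)$.

\begin{Prop}[Persistence of the junction]\label{Step}
Let $\C$ be a simplex cone of any order, $\theta\leq\theta_0$ and $\delta\in(0,\frac1{16})$. For every sufficiently small $\e>0$ there is $\eta>0$ with the following property. Let $(\E,u)$ be a $\Lambda$-minimizer in $B_1$ with
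\begin{equation}\label{hyp}
\Exc(\E)\leq\e,\qquad\norm u+\Lambda\leq\eta.
\end{equation}
Then there is a $\C$-harmonic function $v$ in $B_1$ with $\norm v\leq\norm u$ and $\norm{\D u-\D v}_{L^2(B_{3/4})}\leq\delta\norm u$. Moreover, for every $y\in V\cap\overline B_{1/2}$ there is $T$ as in \eqref{T} such that
\[
\Exc(\E_T)\leq\e,\qquad\norm{u_T-v_{y,\theta}}\leq\delta\norm u.
\]
\end{Prop}

\begin{proof}
Apply the compactness property to $u/\norm u$. It gives $\delta'\in(0,\delta]$ such that, if $\Exc(\E)\leq\delta'$, some $v$ satisfies all the estimates on the potential, for every $y$ and every $T$ with $|z-y|+|R-I|\leq\delta'$.

Fix $\e\leq\min\{\delta',\e_1(\theta,\delta'/2)\}$. Suppose that no $\eta$ works, and take counterexamples with $\norm{u_k}+\Lambda_k\to0$ and $y_k\to y$. By (P4), a subsequence of $\E_k$ converges to a perimeter minimizer $\E$ with $\Exc(\E)\leq\e$. Proposition \ref{Per} gives $T$ with $|z-y|+|R-I|\leq\delta'/2$ and $\Exc(\E_T)\leq\e/2$. The same $T$ works for $\E_k$ and $y_k$ when $k$ is large.
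\end{proof}

\begin{proof}[Proof of Theorem \ref{Reg}]
\textbf{Step 1.} \emph{The decay estimate.} We prove \eqref{decay} by induction on $q$, with $\beta$ fixed. By Theorem \ref{Lin}, $\beta<\gamma_1(\alpha)$ for $\C$ and for all simplex cones of lower order. Choose $\theta\leq\theta_0$ and then $\delta\leq\theta/4$ with
\[
C_0\theta^{\gamma_1-1/2}+\delta\leq\theta^{\beta-1/2}.
\]
We show that \eqref{hyp} implies \eqref{decay} if $\e$, and then $\eta$, are small enough. Let $|x|\leq\frac12$. For $r\geq\theta/2$ the estimate is trivial.

Suppose first that $|\pi x|\geq\theta/4$, which cannot happen if $q=1$. The set of such $x$ is covered by the halves of finitely many model balls. For small $\e$ and $\eta$, the induction hypothesis applies in each of them after rescaling. This gives \eqref{decay} at $x$ with a fixed constant.

Suppose next that $|\pi x|<\theta/4$. We apply Proposition \ref{Step} with $y=x-\pi x$. By \eqref{lindecay}, $\norm{u_T}\leq\theta^{\beta-1/2}\norm u$. So $(\E_T,u_T)$ satisfies \eqref{hyp} again, and $|T^{-1}x|\leq\frac12$. Estimate \eqref{decay} for $u_T$ at $(T^{-1}x,r/\theta)$ implies it for $u$ at $(x,r)$, with the same constant. After finitely many such reductions we reach either the first case or a radius at least $\theta/2$.

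\textbf{Step 2.} \emph{The consequences.} H\"older continuity follows from Morrey's lemma, and almost minimality from \eqref{almost}.

By (P2) and (P4), there is $\eta_1>0$ such that, whenever $\Dir(x',\rho)+\Lambda\rho\leq\eta_1$,
\[
|\E(i)\cap B_\rho(x')|\leq c_0\rho^n\quad\Longrightarrow\quad|\E(i)\cap B_{\rho/2}(x')|\leq c_0(\rho/2)^n.
\]
By \eqref{decay}, this applies to all balls in $B_{1/2}$ if $\bar\e$ is small. If $|\E(i)\cap B_r(x)|\leq c_0(r/2)^n$, we can iterate it at every $x'\in B_{r/2}(x)$, starting from $\rho=r/2$. So $B_{r/2}(x)$ contains no density point of $\E(i)$, which proves \eqref{infil}.

If $x\in\dd\E(i)$, both $\E(i)$ and some other chamber have positive measure in $B_{r/2}(x)$. By \eqref{infil}, both fill a definite fraction of $B_r(x)$. The relative isoperimetric inequality gives the lower bound in \eqref{ahl}. The upper bound follows from \eqref{almost} by filling the ball with one chamber.
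\end{proof}

\begin{proof}[Proof of Corollary \ref{Low}]
By Step 2 above, it suffices to prove \eqref{decay}. Suppose that it fails with constant $k$ at points $x_k\to x$, for minimizers with $\norm{u_k}+\Lambda_k\to0$. By (P4), a subsequence of $\E_k$ converges to a perimeter minimizer. By the classification of minimal cones \cite{JT}, a tangent cone of the limit at $x$ is a simplex cone of order at most $n+1$. So for some fixed $\rho>0$ and all large $k$, Theorem \ref{Reg} applies to $(\E_k,u_k)$ in $B_\rho(x)$. This gives \eqref{decay} at $x_k$ with a constant independent of $k$, a contradiction.
\end{proof}

\section{Concentration of the Dirichlet energy}\label{S5}

We first show that every $\C$-harmonic function is the profile of a weak field.

\begin{Lem}\label{Exist}
Let $q\geq3$ and let $w$ be $\C$-harmonic in $\R^n$. There are $0$-minimizers $(\E_\lambda,u_\lambda)$ in $B_1$ such that $d(\E_\lambda,\C)+\norm{\lambda^{-1}u_\lambda-w}\to0$ as $\lambda\to0^+$.
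\end{Lem}

\begin{proof}
By the direct method, let $(\E_\lambda,u_\lambda)$ minimize $\F(\cdot\,;B_2)$ among the pairs equal to $(\C,\lambda w)$ outside $B_1$. Any limit $\E$ of $\E_\lambda$ equals $\C$ outside $B_1$ and satisfies $P(\E;B_2)\leq P(\C;B_2)$. We claim that $\E=\C$.

Suppose that only labels in $J$ occur. The calibration of \cite{LM} gives
\[
P(\C;B_2)=\dv\chi\,(B_2)=P(\E;B_2)-\frac12\int_{\Sigma\cap B_2}|e|^2,
\]
so $e=0$. The derivation of \eqref{mono} did not use minimality, and it now shows that each $\Theta$ is nondecreasing in the direction $\bar p$. Since $\Theta=0$ outside $B_1$, it vanishes identically. Thus $\E=\C$.

In general, merging all chambers with labels outside $J$ into one chamber $\E(i)$, $i\in J$, does not increase the perimeter. So they are contained in $\C(i)$ for every $i\in J$, and they are null. This proves the claim. Finally,
\[
\norm{\lambda^{-1}u_\lambda-w}\leq C\norm{(\sigma_{\E_\lambda}-\sigma_\C)\D w}_{L^2(B_1)}\to0.\qedhere
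\]
\end{proof}

From now on we assume that $\gamma_1<\min\{\gamma_2,1\}$. Fix a homogeneous solution $\psi$ of degree $\gamma_1$ with $\norm\psi=1$. It is invariant along $V$.

Since $\gamma_1<1$, two chambers of $\C$ have different conductivities, say $\alpha_1\neq\alpha_2$. Let $B'$ be the half of a model ball in $B_{3/4}$ centered on $F_{12}$, and put $c_1=\norm{\D\psi}_{L^2(B')}\leq1$. Then $c_1>0$. Otherwise $\psi$ would vanish in $\C(1)$, and hence in all chambers, by uniqueness in the Cauchy problem.

For $v$ as in \eqref{lindecay}, let $c_y(v)$ be the coefficient of $\psi$ in the expansion of $v(y+\cdot)$. It is linear in $v$, and $c_y(\psi)=1$. After enlarging $C_0$,
\begin{equation}\label{coef}
\begin{gathered}
|c_y(v)|\leq C_0\norm{\D v}_{L^2(B_{3/4})},\\
\norm{v_{y,\theta}-\theta^{\gamma_1-1/2}c_y(v)\psi}\leq C_0\theta^{\gamma_2-1/2}\norm{\D v}_{L^2(B_{3/4})}.
\end{gathered}
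\end{equation}

Fix $0<\kappa\leq\min\{c_1/4,1/(4C_0)\}$. We say that $u$ is \emph{polarized with sign} $s=\pm1$ if
\[
\norm u>0\qquad\text{and}\qquad\big\lVert u-s\norm u\psi\big\rVert\leq\kappa\norm u.
\]
Given $\beta_0\in(\gamma_1,\gamma_2)$, we take $\theta\leq\theta_0$ and then $\delta\leq\min\{\kappa,\theta/16\}$ so small that
\begin{equation}\label{choice}
\kappa\theta^{\gamma_1}\geq3\theta^{\beta_0},\qquad C_0\theta^{\gamma_2-1/2}+\delta\leq\frac\kappa2\theta^{\beta_0-1/2}.
\end{equation}

\begin{Lem}\label{Pol}
Let $u,v,y,T$ be as in Proposition \ref{Step}, with $\norm u>0$.
\begin{itemize}
\item[\emph{(i)}] If $\norm{u_T}\geq\theta^{\beta_0-1/2}\norm u$, then $u_T$ is polarized with the sign of $c_y(v)$.
\item[\emph{(ii)}] If $|c_y(v)|\geq\kappa\norm u$, then $\norm{u_T}\geq2\theta^{\beta_0-1/2}\norm u$.
\item[\emph{(iii)}] If $u$ is polarized, then $u_T$ is polarized with the same sign, and $\norm{u_T}\geq2\theta^{\beta_0-1/2}\norm u$.
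\end{itemize}
\end{Lem}

\begin{proof}
Put $c=\theta^{\gamma_1-1/2}c_y(v)$. By \eqref{coef} and \eqref{choice},
\[
\norm{u_T-c\psi}\leq\frac\kappa2\theta^{\beta_0-1/2}\norm u.
\]
This gives (ii). In case (i) the right-hand side is at most $\frac\kappa2\norm{u_T}$, so $\big||c|-\norm{u_T}\big|\leq\frac\kappa2\norm{u_T}$, and (i) follows. If $u$ is polarized with sign $s$, then
\[
\big|c_y(v)-s\norm u\big|\leq C_0(\kappa+\delta)\norm u\leq\tfrac12\norm u.
\]
So (iii) follows from (i) and (ii).
\end{proof}

\begin{Prop}\label{Sharp}
Let $3\leq q\leq5$ and $\beta>\gamma_q^*$. For some $\alpha$ there are $0$-minimizers with $u\notin C^{0,\beta}(B_{1/2})$ for which the left-hand side of \eqref{small} is arbitrarily small.
\end{Prop}

\begin{proof}
By Theorem \ref{Lin}, we can choose $\alpha$ and $\beta_0$ with $\frac12<\gamma_1<\beta_0<\min\{\beta,1\}$ and $\gamma_2\geq1$. We also require $C_0\theta^{\gamma_1-1/2}+\delta\leq1$, so that $\norm{u_T}\leq\norm u$ in Proposition \ref{Step}.

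Take the minimizers of Lemma \ref{Exist} with $w=\psi$ and $\lambda$ small. Proposition \ref{Step} can be iterated indefinitely with $y=0$. By Lemma \ref{Pol}(iii), we get points $z_k\in B_{1/4}$ with $\Dir(z_k,\theta^k)\geq\theta^{k(2\beta_0-1)}\norm u^2$. If $u$ were in $C^{0,\beta}(B_{1/2})$, the Caccioppoli inequality would give $\Dir(z_k,\theta^k)\leq C\theta^{k(2\beta-1)}$, which is incompatible with this.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Conc}]
The set of $\alpha$ with $\gamma_1(\alpha)<\frac12<\gamma_2(\alpha)$ is open, and it is nonempty by Theorem \ref{Lin}. Fix such an $\alpha$ and take $\beta_0=\frac12$. The function $w$ will be $\C$-harmonic, so the last assertion follows from Lemma \ref{Exist}.

For (i), take $w=\psi$. If $\bar\e$ is small, then $u$ is polarized and \eqref{hyp} holds with $\norm u,\Lambda\leq\eta/2$. We iterate Proposition \ref{Step} with $y=0$. By Lemma \ref{Pol}(iii), the norm of the rescaled potential at least doubles at each step, until it exceeds $\eta/2$. This proves (i) with $a=\eta^2/4$.

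For (ii), fix a unit vector $\xi\in V$ and set
\[
w(x)=(x\cdot\xi)\,\psi(x).
\]
This function is $\C$-harmonic, and $c_y(w)=y\cdot\xi$. Once the field has grown in a ball, we no longer control what happens inside it. We shall see that between a ball where it has grown with one sign and a ball where it has grown with the other, there is always a place to continue. This is a discrete form of Wa\.zewski's topological principle \cite{Wa}.

We fix the constants in the order $\kappa,\theta,\delta,\e,\eta,\bar\e$, and require also that $16(C_0+1)\kappa\norm w\leq1$.

\textbf{Step 1.} \emph{Frames.} A \emph{frame of generation $k$} is a similarity $T$ of ratio $\theta^k$ with $T(B_1)\subset B_1$ and $\Exc(\E_T)\leq\e$. Its \emph{strength} is $\norm{u_T}$, and it is \emph{polarized} if $u_T$ is. For small $\bar\e$, the identity is a frame and $\norm u,\Lambda\leq\eta/2$.

Let $T$ have strength at most $\eta/2$. For each $y\in V\cap\overline B_{1/2}$, fix a similarity $T_y$ given by Proposition \ref{Step} for $(\E_T,u_T)$. We call $T\circ T_y$ the \emph{child of $T$ at $y$}. It is a frame of the next generation. All descendants of the identity map $B_1$ into $B_{3/4}$.

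Two frames $T,T'$ of generation $k$ are \emph{adjacent} if $|T(0)-T'(0)|\leq\theta^k/4$. Then $M=T^{-1}T'$ is a rigid motion with $M(B_{3/4})\subset B_1$. We claim that, if $\e$ is small,
\begin{equation}\label{adj}
|\pi M(0)|\leq\theta/16,\qquad\norm{\psi\circ M-\psi}\leq\kappa.
\end{equation}
Indeed, any limit of such motions as $\e\to0$ satisfies $M^{-1}\C(i)=\C(i)$ in $B_{3/4}$ for every $i$. Then $M(0)$ lies in all chambers of the cone, hence in $V$. Also, the linear part of $M$ fixes all the normals $p_i-p_j$. So $\psi\circ M=\psi$, and the claim follows.

Suppose that $T$ is polarized with sign $s$ and that $T'$ is adjacent or equal to $T$. Since $u_{T'}=u_T\circ M$, \eqref{adj} gives
\[
\big\lVert\D u_{T'}-s\norm{u_T}\D\psi\big\rVert_{L^2(B')}\leq2\kappa\norm{u_T}\leq\frac{c_1}2\norm{u_T}.
\]
Therefore
\begin{equation}\label{compare}
\norm{u_{T'}}\geq\norm{\D u_{T'}}_{L^2(B')}\geq\frac{c_1}2\norm{u_T},\qquad s\int_{B'}\D u_{T'}\cdot\D\psi>0.
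\end{equation}
In particular, adjacent frames cannot be polarized with opposite signs.

\textbf{Step 2.} \emph{The first chain.} Put $a_0=c_1\eta/4$. A \emph{chain} is a finite sequence of frames of the same generation, each adjacent to the next, such that
\begin{itemize}
\item the two ends are polarized with opposite signs;
\item all other frames have strength less than $a_0$.
\end{itemize}
By \eqref{compare}, a chain has at least three frames and its ends have strength at most $2a_0/c_1=\eta/2$. So every frame of a chain has children.

Consider the children of the identity at points of the segment $[-\xi/2,\xi/2]$, including its endpoints, spaced at most $\theta/8$ apart. Consecutive ones are adjacent, because $\delta\leq\theta/16$. For small $\bar\e$ they all have strength less than $a_0$. Also $\norm u\leq2\lambda\norm w$, and
\[
|c_{\pm\xi/2}(v)\mp\lambda/2|\leq C_0\big(\bar\e\lambda+\delta\norm u\big)\leq\lambda/4.
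\]
Thus $\pm c_{\pm\xi/2}(v)\geq\lambda/4\geq\kappa\norm u$. By Lemma \ref{Pol}(i) and (ii), these children form a chain of generation $1$.

\textbf{Step 3.} \emph{From one chain to the next.} Suppose we have a chain of generation $k$ whose ends have strength at least $m_k>0$.

Let $T,T'$ be consecutive frames in it, and let $y'$ be the projection of $T^{-1}T'(0)$ onto $V$. List the children of $T$ along the segment from $0$ to $y'$, spaced at most $\theta/8$ apart, followed by the child of $T'$ at $0$. By \eqref{adj}, each is adjacent to the next. Joining these lists, we get a sequence of adjacent frames from a child of the first end to a child of the last end.

Mark the first and last frames of this sequence, and all frames of strength at least $a_0$. Every marked frame is polarized. This follows from Lemma \ref{Pol}(iii) if its parent is an end. Otherwise it is stronger than its parent, and Lemma \ref{Pol}(i) applies.

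The first and last frames have opposite signs and strength at least $2m_k$. So there are two marked frames of opposite signs with no marked frame between them. They are the ends of a chain of generation $k+1$, and we can take
\[
m_{k+1}=\min\{2m_k,a_0\}.
\]
Hence for all large $k$ there is a polarized frame $T_k$ of generation $k$ with
\[
a_0\leq\norm{u_{T_k}}\leq\eta/2.
\]
For $\theta^k\leq r<\theta^{k-1}$ this gives $\Dir(T_k(0),r)\geq\theta^{n-1}a_0^2$, which proves \eqref{allscales}. By the Caccioppoli inequality, $u\notin C^{0,\beta}_{loc}(B_1)$ for $\beta>\frac12$.

\textbf{Step 4.} \emph{The partition is not almost minimal.} Suppose that it is. By (P4), a subsequence of $(\E_{T_k},u_{T_k})$ converges to a pair $(\E_\infty,u_\infty)$, where $\E_\infty$ is a perimeter minimizer with $\Exc(\E_\infty)\leq\e$. The perimeter measures converge, and the potentials converge in $H^1_{loc}$ up to constants. By \eqref{compare},
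\begin{equation}\label{nonzero}
\norm{\D u_\infty}_{L^2(B')}\geq c_1a_0/2.
\end{equation}
Compare each pair with its image under a fixed diffeomorphism which is the identity near $\dd B_1$. Passing to the limit with Reshetnyak's continuity theorem, we see that $\F$ is stationary at $(\E_\infty,u_\infty)$ under inner variations. The perimeter is stationary too, and hence so is the Dirichlet energy.

If $\e$ is small, (P3) shows that in $B'$ the limit consists of the chambers $1$ and $2$, separated by a smooth interface. The potential is smooth up to it from both sides. The tangential gradient $\D_\tau u_\infty$ and the flux $\iota=\sigma_{\E_\infty}\dd_\nu u_\infty$ are continuous across it. Stationarity says that $\sigma_{\E_\infty}\big(|\D_\tau u_\infty|^2-|\dd_\nu u_\infty|^2\big)$ is continuous as well, that is,
\[
(\alpha_1-\alpha_2)\Big(|\D_\tau u_\infty|^2+\frac{\iota^2}{\alpha_1\alpha_2}\Big)=0.
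\]
So $\D u_\infty$ vanishes on the interface from both sides. By uniqueness in the Cauchy problem, it vanishes in $B'$. This contradicts \eqref{nonzero}.
\end{proof}

\subsection{Conclusion}

Theorem \ref{Reg} supplies the infiltration lemma and the regularity of single chambers sought in \cite{ELP} near every simplex junction of order at most five, whatever the strength of the field. Indeed, suppose that one blow-up of $\E$ at a point is such a cone. The rescaled potentials are bounded in energy by \cite[Theorem 3.2]{ELP}, so a subsequence converges to a $\C$-harmonic function. By \eqref{lindecay}, condition \eqref{small} then holds at some smaller scale. Theorem \ref{Conc} shows that this route is closed from six phases on. It does not decide whether the infiltration lemma itself holds there.

The restriction $n\leq3$ in Corollary \ref{Low} is necessary. For $n\geq4$, the eight chambers $\{\pm x_i=\max_{j\leq4}|x_j|\}$, $i\leq4$, form a perimeter minimizer $\mathcal K$, by Brakke's theorem \cite{Br}. Give conductivity $K$ to two opposite chambers and $1$ to the others. Opposite chambers are at positive distance on $\Sp^3$, so the first nonzero eigenvalue is $O(1/K)$. For large $K$ there is thus a homogeneous solution $w$ of degree less than $1/2$. Adding the penalty $\Lambda\,d(\cdot,\mathcal K)$ in the proof of Lemma \ref{Exist}, for any $\Lambda>0$, we get $\Lambda$-minimizers with $u_\lambda/\lambda\to w$. These violate \eqref{decay} as $\lambda\to0$.

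Finally, the minimizers of Lemma \ref{Exist} are obtained by prescribing the boundary values of both the partition and the potential, and the balls in \eqref{allscales} move with $r$. We do not know whether a six-phase junction can contain a fixed point $x$ with $\liminf_{r\to0}\Dir(x,r)>0$, nor whether \eqref{allscales} can occur for $n=5$.

\end{document}
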